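# State Errors of Order 5/2 − ε for a Symmetric Interior Penalty Method with Pointwise State Constraints: Curved Free Boundaries and Periodic Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the symmetric interior penalty method of Brenner, Gedicke and Sung, with degree $k\ge2$, for a planar elliptic optimal control problem with a pointwise state constraint. We assume that the solution is piecewise smooth near the active set, that the free boundary is a smooth curve of positive curvature, that strict complementarity holds, and that the mesh is periodic near the active set. For every position of the mesh, the maximum norm error of the state is then $O(h^{5/2-\epsilon})$, up to Ritz projection errors for the part of the solution away from the active set. On rectangles with quasi-uniform meshes and a piecewise smooth desired state, this gives order $5/2-\epsilon$ in $L_2$ and in interior maximum norms. This order had been suggested by computations, whereas the proved order was $3/2-\epsilon$.

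**Keywords:** Pointwise State Constraints, Interior Penalty Methods, Free Boundary, Superconvergence, Oscillatory Integrals

**MSC 2020:** 49M41, 65K15, 65N15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygon, $y_d\in L_2(\Omega)$ and $\beta>0$. Let $\psi\in W^{3,p}(\Omega)$, $p>2$, be positive on $\partial\Omega$. We consider the problem

$$\min\ \tfrac12\big[\|y-y_d\|^2_{L_2(\Omega)}+\beta\|u\|_{L_2(\Omega)}^2\big]\quad\text{subject to}\quad y\in H^1_0(\Omega),\quad -\Delta y=u,\quad y\le\psi. \tag{1.1}$$

Brenner, Gedicke and Sung [6] eliminate the control, replace $\Delta$ by the discrete Laplacian of the symmetric interior penalty (SIP) method, and impose the constraint at the vertices. For quadratic elements and a smooth free boundary they prove that the state converges with order $3/2-\epsilon$. Their computations, in which the active set is a disc, point to an order of up to $5/2$ in $L_2$ and $L_\infty$ [6, Section 6.1]. Their appendix supports this order by analyzing a problem from which the constraint has been removed.

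We prove the order $5/2-\epsilon$ for the constrained problem and the unmodified method. We need a piecewise smooth solution, strict complementarity, a free boundary of positive curvature, and a mesh that is periodic near the active set. The usual errors away from the active set, such as those due to corners, appear as separate terms (Theorem 2.1 and Corollary 2.2).

General error estimates for (1.1) are of order at most one [7, 9, 14, 16, 17]. Better estimates in weak norms are difficult because the Aubin–Nitsche argument can fail for variational inequalities [11], although there is a substitute for the Signorini problem [10]. We know of no published estimate of order greater than two for the state in (1.1) on meshes that do not follow the free boundary.

Order two is a natural barrier. For a beam that leaves the obstacle a fraction $\theta$ of the way between two nodes, a formal computation gives a slope error proportional to $h^2(1-\theta)(3\theta-1)$, and this error propagates into the inactive set. However, its mean over $\theta$ is zero, and a curved free boundary meets the mesh in all positions. To exploit this, we translate the mesh and differentiate the discrete solution with respect to the translation. We show that the error generated at the free boundary has small mean and depends regularly on the local position of the mesh. An oscillatory integral estimate then gains a factor $h^{1/2}$.

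The use of curvature to average periodic boundary data is familiar from lattice point problems and from homogenization [4, 15, 18]. Related results for second order obstacle problems are in [1, 3]. Here the oscillating data come from a fourth order contact problem, for which there is no maximum principle and the discrete active set is unknown. Our weighted estimate is modeled on the boundary decay estimates of Davies [13] and Barbatis [5], and the mean is computed by a discrete version of the classical domain variation.

Section 2 states the results and Section 3 contains the tools. Section 4 treats the error and the discrete active set near the free boundary, and Section 5 treats translations of the mesh. The proofs are completed in Section 6, and Section 7 lists what remains open.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $h$ and of the position of the mesh. A number $\epsilon\in(0,1/100)$ is fixed, constants may depend on it, and $h$ is small. We write $A\lessapprox B$ if $A\lesssim h^{-c\epsilon}B$ with an absolute constant $c$. The symbol $\tilde O(B)$ has the corresponding meaning.

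## 2 The Problems and the Main Results

### 2.1 The Continuous Problem

Let $\bar y$ be the optimal state, $\mathscr A=\{\bar y=\psi\}$ the active set and $\Gamma=\partial\mathscr A$. We recall from [6, Section 2] that $\mathscr A\Subset\Omega$, $\bar y\in H^3_{\rm loc}(\Omega)$ and $\Delta\bar y\in H_0^1(\Omega)$. Moreover,

$$L\bar y=\beta^{-1}y_d-\nu,\qquad L=\Delta^2+\beta^{-1},$$

where $\nu\ge0$ is a measure supported in $\mathscr A$. Let $d$ be the signed distance to $\Gamma$, positive outside $\mathscr A$, and let $n=\nabla d$. For some open set $\Omega_0$ with $\mathscr A\subset\Omega_0\Subset\Omega$ we assume the following.

**(A1)** $\mathscr A$ is the closure of a convex domain, and $\Gamma$ is a $C^\infty$ curve of positive curvature.

**(A2)** $\psi\in C^\infty(\Omega_0)$. The restrictions of $y_d$ to the interior of $\mathscr A$ and of $\bar y$ to $\Omega_0\setminus\mathscr A$ are $C^\infty$ up to $\Gamma$.

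Then $\nu=\lambda_0\,dx|_{\mathscr A}+\lambda\,ds|_\Gamma$ with smooth densities, and $\psi-\bar y=\lambda d^3/6+O(d^4)$ outside $\mathscr A$.

**(A3)** $\lambda_0>0$ on $\mathscr A$ and $\lambda>0$ on $\Gamma$.

### 2.2 The Discrete Problem

Let $\mathcal T_h$ be a triangulation of $\Omega$ with mesh size comparable to $h$. It is quasi-uniform, or graded at the reentrant corners as in [6]. Let $Y_h$ be the space of discontinuous piecewise polynomials of degree $k\ge2$. The SIP form, with a fixed and sufficiently large penalty parameter $\sigma$, is

$$a_h(v,q)=\sum_T\int_T\nabla v\cdot\nabla q-\int_{\mathcal S_h}\Big(\{\!\{\nabla v\}\!\}\cdot[\![q]\!]+\{\!\{\nabla q\}\!\}\cdot[\![v]\!]-\frac\sigma{h_{\mathcal S}}[\![v]\!]\cdot[\![q]\!]\Big).$$

Here $\mathcal S_h$ is the union of the edges and $h_{\mathcal S}$ is the local edge length. Define $\Delta_h:Y_h\to Y_h$ by $(\Delta_hv,q)=-a_h(v,q)$, let $R_h$ be the Ritz projection for $a_h$, and put

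$$A_h(v,q)=(\Delta_hv,\Delta_hq)+\beta^{-1}(v,q).$$

A *node* $p$ is a triangle together with one of its vertices, and $v(p)$ is the value of $v$ taken from that triangle. The discrete state $\bar y_h$ of [6] minimizes $\frac12A_h(v,v)-\beta^{-1}(y_d,v)$ over all $v\in Y_h$ with $v(p)\le\psi(p)$ at every node.

**(A4)** There is a fixed $\mathbb Z^2$-periodic triangulation $\mathcal T$ of the plane, with rational vertices, such that the triangles of $\mathcal T_h$ meeting $\Omega_0$ belong to $t+h\mathcal T$ for some $t=t(h)\in\mathbb R^2$.

Fix $\chi_1\in C_c^\infty(\Omega_0)$ with $0\le\chi_1\le1$ and $\chi_1=1$ near $\mathscr A$. Put

$$y^{\rm o}=(1-\chi_1)\bar y,\qquad u^{\rm o}=-\Delta y^{\rm o},\qquad \vartheta_h=\|y^{\rm o}-R_hy^{\rm o}\|_{L_2(\Omega)}+\|u^{\rm o}-R_hu^{\rm o}\|_{L_2(\Omega)}.$$

Both functions vanish near $\mathscr A$.

**Theorem 2.1.** *Assume* (A1)–(A4) *and $k\ge2$. For every $\epsilon>0$ there are $C$ and $h_0$, independent of $t$, such that*

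$$\|\bar y-\bar y_h\|_{L_q(G)}\le C\big(h^{5/2-\epsilon}+\vartheta_h+\|y^{\rm o}-R_hy^{\rm o}\|_{L_q(G)}\big)$$

*for $h\le h_0$, $2\le q\le\infty$ and every union $G$ of triangles of $\mathcal T_h$.*

**Corollary 2.2.** *Suppose in addition that all angles of $\Omega$ are at most $2\pi/3$, that $\mathcal T_h$ is quasi-uniform, and that $y_d\in H^s(\Omega)$ for all $s<1/2$. Then, for every $\epsilon>0$ and $G\Subset\Omega$,*

$$\|\bar y-\bar y_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{L_\infty(G)}\le C_{\epsilon,G}\,h^{5/2-\epsilon}.$$

**Remark 2.3.** In the example of [6, Section 6.1], $\Omega$ is a square, $\Gamma$ is the unit circle, $\lambda_0=2$, $\lambda=42$, and $y_d$ is piecewise smooth. The corollary applies to these data on a square grid cut by parallel diagonals, and also on a criss-cross grid.

### 2.3 A Model Problem in the Plane

To be able to translate the mesh, we first work in $\mathbb R^2$ with

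$$y=\chi_1\bar y,\qquad \psi_0=\chi_1\psi+1-\chi_1,\qquad w=\psi_0-y,\qquad f=Ly+\nu.$$

The function $f$ is piecewise smooth and supported in $\Omega_0$. The function $w$ vanishes on $\mathscr A$, and $w\gtrsim\min(d,1)^3$ outside.

Until the proof of Theorem 2.1, $Y_h\subset L_2(\mathbb R^2)$ refers to the mesh $t+h\mathcal T$. Let $y_h$ minimize $\frac12A_h(v,v)-(f,v)$ over $v\in Y_h$ with $v(p)\le\psi_0(p)$ at all nodes. A node is *active* if $y_h(p)=\psi_0(p)$. There are finitely many active nodes, and they carry multipliers $\nu_p\ge0$ with

$$A_h(y_h,v)=(f,v)-\sum_p\nu_pv(p)\qquad(v\in Y_h).\tag{2.1}$$

Let $X_h$ be the space of functions in $Y_h$ that vanish at all active nodes.

**Theorem 2.4.** *Under* (A1)–(A3), *with $k\ge2$ and $\mathcal T$ as in* (A4), *we have $\|y-y_h\|_{L_\infty(\Omega_0)}\lessapprox h^{5/2}$, uniformly in $t$.*

## 3 Technical Tools

Near $\Gamma$ we use the coordinates $x=\gamma(s)+d\,n(s)$, where $s$ is arclength. With a large constant $C_*$, we set

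$$\delta=h^{1/2},\qquad\rho_0=h^{1-\epsilon},\qquad\Sigma=\{|d|\le C_*h\},\qquad m=h^2\mathbf 1_{\Omega_0}+h\mathbf 1_\Sigma.$$

We fix a smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa=0$ on $(-\infty,1]$ and $\kappa=1$ on $[2,\infty)$. The norm $\|\cdot\|$ is that of $L_2(\mathbb R^2)$.

### 3.1 Local Seminorms

Call $v$ *broken* if it belongs to $W^{2,\infty}$ on each triangle. For broken $v$, let $\Delta_hv$ be the piecewise Laplacian of $v$ plus the piecewise polynomial of degree $k$ that represents the functional

$$q\mapsto\int_{\mathcal S_h}\Big(-[\![\nabla v]\!]\{\!\{q\}\!\}+[\![v]\!]\cdot\{\!\{\nabla q\}\!\}-\frac\sigma{h_{\mathcal S}}[\![v]\!]\cdot[\![q]\!]\Big).\tag{3.1}$$

This agrees with the earlier definition on $Y_h$ and with $\Delta$ on $W^{2,\infty}(\mathbb R^2)$. We extend $A_h$ accordingly. For $j=0,1,2$ let

$$D_jv(x)=h^{-j}\inf_{q\in\mathbb P_{j-1}}\ \max_{T\cap B(x,C_0h)\ne\emptyset}\ \sum_{i\le2}h^i\|\nabla^i(v-q)\|_{L_\infty(T)},$$

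where $\mathbb P_{-1}=\{0\}$ and $C_0h$ is a large multiple of the mesh size.

We use one convention throughout. The right side of a pointwise estimate may be replaced by its supremum over $B(x,Ch)$, and domains of integration may be enlarged by $Ch$. This is harmless because such a supremum of $D_jv$ is bounded by a multiple of the mean of $D_jv$ over a somewhat larger disc.

Let $\Pi$ be elementwise Lagrange interpolation of degree $k$, and let $J$ be convolution with a radial mollifier of radius $h$. Scaling and polynomial invariance give

$$hD_{j+1}v\le D_jv,\quad|\Delta_hv|\lesssim D_2v,\quad|\nabla^jJv|+D_j\Pi v\lesssim D_jv,\quad D_0(v-Jv)\lesssim h^2D_2v.$$

Through $J$, the usual Sobolev, trace and Poincaré inequalities therefore hold for the $D_j$ at scales above $h$.

For smooth $\eta$ put $[\eta,v]=|\nabla\eta|D_1v+|\nabla^2\eta|D_0v$. Freezing $\eta$ at $x$ and splitting off the affine Taylor polynomial of $Jv$, we find

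$$|\Delta_h(\eta v)-\eta\Delta_hv|\lesssim D_2\big((\eta-\eta(x))v\big)\lesssim[\eta,v].\tag{3.2}$$

For $v\in Y_h$ the same holds with $\Pi(\eta v)$ in place of $\eta v$. Since $\Pi$ reproduces quadratics, we also have

$$\begin{aligned}h^{-2}D_0(\Pi(\eta v)-\eta v)&+|\Delta_h\Pi(\eta v)-\eta\Delta_hv-2\nabla\eta\cdot\nabla Jv-(\Delta\eta)Jv|\\&\lesssim h\big(|\nabla\eta|D_2v+|\nabla^2\eta|D_1v+|\nabla^3\eta|D_0v\big).\end{aligned}\tag{3.3}$$

For $v,q\in Y_h$, estimate (3.2) implies

$$|A_h(\Pi(\eta v),q)-A_h(v,\Pi(\eta q))|\lesssim\int\big([\eta,v]D_2q+[\eta,q]D_2v+h|\nabla\eta|D_0v\,D_0q\big).\tag{3.4}$$

In analogy with the smoothing operator of [6], define $v^\sharp\in H^2(\mathbb R^2)$ for $v\in Y_h$ by $(1-\Delta)v^\sharp=(1-\Delta_h)v$. Then $v$ is the SIP approximation of $v^\sharp$. The standard $L_2$ error estimate and inverse estimates give

$$\|v^\sharp-v\|+h\|\nabla(v^\sharp-Jv)\|+h^2\|D_2v\|\lesssim h^2\|v^\sharp\|_{H^2}\lesssim h^2A_h(v,v)^{1/2}.\tag{3.5}$$

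### 3.2 Consistency

Let $\operatorname{osc}u(x)$ be the distance from $u$ to $\mathbb P_1$ in $L_\infty(B(x,Ch))$.

**Lemma 3.1.** *We have $\mathcal C(u,v):=(u,\Delta_hv-\Delta Jv)=\int c_x(u,v)\,dx$, with bilinear forms $c_x$ that satisfy $|c_x(u,v)|\lesssim\operatorname{osc}u(x)\,D_2v(x)$.*

*Proof.* Write
$$\mathcal C(u,v)=(u-Ju,\Delta_hv)+\big[(Ju,\Delta_hv)-(\Delta Ju,v)\big].$$
The first term has the required form. By Green's formula, the bracket equals the expression in (3.1) with $q=Q_hJu-Ju$, where $Q_h$ is the $L_2$ projection onto $Y_h$. Each edge contributes $O(h^2\operatorname{osc}u\,D_2v)$, and we distribute this contribution over an adjacent triangle. □

Put $\ell(v)=(f,v)-A_h(y,v)$. Then $\ell(v)=\langle\nu,v\rangle$ for $v\in W^{2,\infty}(\mathbb R^2)$. Since $\operatorname{osc}\Delta y\lesssim m$, we have for broken $v$

$$\ell(v)=\langle\nu,Jv\rangle+(f-\beta^{-1}y,v-Jv)-\mathcal C(\Delta y,v)=\langle\nu,Jv\rangle+O\Big(\int mD_2v\Big).\tag{3.6}$$

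We shall often use the bound $h^2\langle\nu,D_jv\rangle\lesssim\int mD_jv$.

### 3.3 A Feasible Approximation

We use the usual cell correctors of periodic homogenization. On the mesh $\mathcal T$, let $q_\alpha=x^\alpha/\alpha!$ with $|\alpha|=3$. The function $\Pi q_\alpha-q_\alpha$ is periodic, so its discrete Laplacian has mean zero. On periodic finite element functions the discrete Laplacian is symmetric, and its kernel consists of the constants. Hence there is a periodic finite element function $\phi_\alpha$ such that $\Pi q_\alpha+\phi_\alpha-q_\alpha$ is discrete harmonic. On each triangle $T$ of $t+h\mathcal T$ define

$$Pv=\Pi v+h^3\sum_{|\alpha|=3}\Big(\frac1{|T|}\int_T\partial^\alpha v\Big)\phi_\alpha\Big(\frac{x-t}h\Big).$$

Taylor expansion gives, wherever the right sides are bounded,

$$D_0(Pv-v)\lesssim h^3|\nabla^3v|,\qquad|\Delta_h(Pv-v)|\lesssim h^2|\nabla^4v|.\tag{3.7}$$

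**Lemma 3.2.** *There is $y_h^*\in Y_h$ with $y_h^*(p)\le\psi_0(p)$ at all nodes and*

$$D_0(y_h^*-y)\lesssim h^3\mathbf 1_{\Omega_0},\qquad|\Delta_h(y_h^*-y)|\lesssim m.$$

*Moreover, every $x\in\mathscr A$ lies in the convex hull of nodes $p\in B(x,Ch)$ at which $\psi_0(p)-y_h^*(p)\lesssim h^2m(x)$.*

*Proof.* Let $b(x)$ be the maximum of $\sum_\alpha\partial^\alpha\psi_0(x)\phi_\alpha(\hat p)$ over the finitely many nodes $\hat p$ of a period cell. This is a Lipschitz function supported in $\Omega_0$. Put

$$y_h^*=Py-\Pi\Big(h^3b+C_1h^4\chi_1+C_1h^3\big(1-\kappa(|d|/C_2h)\big)\Big).\tag{3.8}$$

The two estimates follow from (3.7).

At nodes in $\mathscr A$ with $|d|\ge C_2h$ we have $Py\le\psi_0+h^3b+O(h^4)$. Equality holds up to $O(h^4)$ at the translates near $x$ of a node that realizes $b(x)$. For $|d|\le C_2h$, the last term in (3.8) ensures feasibility and leaves a gap $O(h^3)$. For $d\ge C_2h$, feasibility follows from $w\gtrsim\min(d,1)^3$. It suffices to choose $C_1$, $C_2$ and then $C_*$ large. □

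### 3.4 Weighted Coercivity

Let $\rho$ be a smooth function on $\Gamma$ with

$$\rho_0\le\rho\le h^{1/3},\qquad\rho^{j-1}|\rho^{(j)}|\lesssim h^\epsilon\quad(j=1,2,3).$$

For a small $d_0=d_0(\epsilon)$, put $\hat d=\rho(s)+|d|$ if $|d|<d_0$, and $\hat d=d_0$ otherwise. Define

$$a=1-\epsilon,\qquad N(v)=D_2v+\hat d^{-1}D_1v+\hat d^{-2}D_0v,\qquad \operatorname{tr}(v)=\rho^{-1}|\nabla Jv|^2+\rho^{-3}|Jv|^2.$$

**Lemma 3.3.** *Let $\omega_0=\hat d^{\,a}$ or $\omega_0=\hat d^{-a}$. If $\rho$ is constant, we also allow $\omega_0=\min(\hat d/r,r/\hat d)^a$ with $r>0$. There is a weight $\omega$ comparable to $\omega_0$, with $|\nabla^j\omega|\lesssim\omega\hat d^{-j}$ for $j\le3$, such that*

$$c\int\omega N(v)^2\le A_h(v,\Pi(\omega v))+C\int_\Gamma\omega\operatorname{tr}(v)\qquad(v\in Y_h).\tag{3.9}$$

*The constants do not depend on $\rho$ or $r$.*

*Proof.* In $\omega_0$, replace $\hat d$ by $|d|$ truncated to $[\mathrm e^M\rho,\mathrm e^{-M}d_0]$. Mollify the logarithm of the result in the variable $\ln|d|$ over a length $M=M(\epsilon)$. This defines $\ln\omega$. The weight is independent of $d$ for $|d|\le\rho$ and is constant for $|d|\ge d_0$. Its exponent $b=d\,\partial_d\ln\omega$ satisfies $|b|\le a$ and $|d\,\partial_db|\le C/M$. Derivatives of $\omega$ in $s$ carry an additional factor $O(h^\epsilon)$.

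*Step 1: one dimension.* Let $u(0)=u'(0)=0$, and substitute $u(x)=\omega^{-1/2}x^{3/2}g(\ln x)$. Integration by parts gives

$$\int_0^\infty u''(\omega u)''=\int_{\mathbb R}\Big(g''^2+\frac{5-3b^2}2g'^2+\frac{(9-b^2)(1-b^2)}{16}g^2\Big)+O(M^{-1})\|g\|_{H^2}^2.$$

For large $M$ this dominates a multiple of $\int\omega(u''^2+u'^2/x^2+u^2/x^4)$. Likewise, if $u(0)=0$ and $u=\omega^{-1/2}x^{1/2}g(\ln x)$, then

$$\int_0^\infty u'(\omega u)'=\int_{\mathbb R}\Big(g'^2+\frac{1-b^2}4g^2\Big)\gtrsim\int_0^\infty\omega\Big(u'^2+\frac{u^2}{x^2}\Big).$$

Both inequalities hold on $(0,d_0)$, as we see by extending $u$ as an affine function in the first case and as a constant in the second.

For general $u$, subtract its Taylor polynomial at $0$, of degree one or zero, multiplied by a cutoff supported in $[0,\rho]$. The inequalities persist with $x+\rho$ in the denominators. The respective losses are $C\omega(0)(u'(0)^2/\rho+u(0)^2/\rho^3)$ and $C\omega(0)u(0)^2/\rho$.

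*Step 2: functions in $H^2(\mathbb R^2)$.* Here $N$ and $\operatorname{tr}$ are formed with ordinary derivatives. We have $(\Delta u,\Delta(\omega u))=\int\nabla^2u:\nabla^2(\omega u)$. For $|d|<d_0$ the integrand, including the Jacobian, equals

$$u_{dd}(\omega u)_{dd}+2u_{sd}(\omega u_s)_d+\omega u_{ss}^2+O(d_0+h^\epsilon)\,\omega N(u)^2.$$

Apply Step 1 to $u$ and $u_s$ on each normal half-line, and absorb the last term by taking $d_0$ and $h$ small. For $|d|\ge d_0$ the weight is constant, and $\int(|\nabla^2u|^2+\beta^{-1}u^2)$ controls the squared $H^2$ norm there. This proves the continuous version of (3.9).

*Step 3: functions in $Y_h$.* Put $\tilde v=\Pi(\omega^{1/2}v)$. Then $v=\Pi(\omega^{-1/2}\tilde v)$ and $\Pi(\omega v)=\Pi(\omega^{1/2}\tilde v)$. Since $h/\hat d\le h^\epsilon$, estimates (3.3) and (3.5) give

$$A_h(v,\Pi(\omega v))=\big(\Delta(\omega^{-1/2}\tilde v^\sharp),\Delta(\omega^{1/2}\tilde v^\sharp)\big)+\beta^{-1}\|\tilde v^\sharp\|^2+O(h^\epsilon)\|N(\tilde v)\|^2.$$

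By (3.5), $\|N(\tilde v)\|$ is bounded by a multiple of the corresponding norm of $\tilde v^\sharp$. By (3.5) and the multiplicative trace inequality, the boundary term of $\omega^{-1/2}\tilde v^\sharp$ is at most $C\int_\Gamma\omega\operatorname{tr}(v)+Ch^\epsilon\|N(\tilde v)\|^2$. Step 2 with $u=\omega^{-1/2}\tilde v^\sharp$ now yields (3.9). □

## 4 Estimates Near the Free Boundary

Put $e=y_h^*-y_h$. By (2.1), (3.6) and Lemma 3.2,

$$\Big|A_h(e,v)+\langle\nu,Jv\rangle-\sum_p\nu_pv(p)\Big|\lesssim\int m\,(D_2v+D_0v)\qquad(v\in Y_h).\tag{4.1}$$

At active nodes we have $e\le0$, and at all nodes we have $e\ge y_h^*-\psi_0$. Comparing $e$ with an affine function on a patch, we obtain

$$Je\ge-Ch^2(m+D_2e)\ \text{ on }\mathscr A,\qquad Je\ge-C(|d|^3+h^3+h^2D_2e)\ \text{ near }\Gamma.\tag{4.2}$$

Taking $v=e$ in (4.1) and using (4.2) and (3.5), we find

$$\|D_2e\|+\|e\|\lesssim\|m\|\lesssim h^{3/2}.\tag{4.3}$$

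### 4.1 Local Error Estimates

**Proposition 4.1.** *Let $d_h=h+\min(|d|,1)$. For every $x\in\mathbb R^2$,*

$$\int d_h(D_2e)^2\lessapprox h^4,\qquad\int_{B(x,d_h(x)/2)}\big((D_2e)^2dx+|Je|\,d\nu\big)\lessapprox h^4,\tag{4.4}$$

$$D_0e\lessapprox h^2d_h,\qquad hD_2e\le D_1e\lessapprox h^2.\tag{4.5}$$

*Every active node satisfies $d(p)\lessapprox h$.*

*Proof.* Let $\rho\in[\rho_0,h^{1/3}]$ be constant. For a large constant $\Lambda$ to be chosen, suppose that

$$\sup_\Gamma|Je|\le(\rho/\Lambda)^3.\tag{4.6}$$

Fix $s_0$ and let $Q_R=\{|s-s_0|<R,\ |d|<R\}$.

*Step 1: the constraint controls the trace.* On a normal line put $u(x)=Je(\gamma(s)+xn)$ and $r=h+|u(0)|^{1/3}$. Then $r\le2\rho/\Lambda$. Combine (4.2) with Taylor's formula, and average over those $x$ with $r/2<|x|<r$ and $xu'(0)\le0$. This gives

$$r|u'(0)|\lesssim r^3+r^{3/2}\|D_2e\|_{L_2(-r,r)},$$

and hence

$$|u'(0)|^2\lesssim r\Big(h^3+|u(0)|+\int_{-r}^r(D_2e)^2\Big).$$

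For the tangential derivative, use the inequality $\int_{\Gamma\cap Q}u_s^2\lesssim r\int_Q|\nabla_{s,d}^2u|^2+r^{-2}\int_{\Gamma\cap Q}u^2$ on coordinate boxes $Q$ of size $r=\rho/\Lambda$. Together with (4.6), these bounds give, for $R\ge8\rho$,

$$\int_{\Gamma\cap Q_{R/2}}\operatorname{tr}(e)\lesssim\Lambda^{-1}\Big(h^3R+\int_{\Gamma\cap Q_R}|Je|+\int_{Q_R\cap\{|d|<\rho\}}N(e)^2\Big).\tag{4.7}$$

The same estimate holds on all of $\Gamma$.

*Step 2: the global estimate.* Let $\omega$ be a weight from Lemma 3.3, and let $\chi$ satisfy $|\nabla^j\chi|\lesssim\hat d^{-j}$. The function $v=\Pi(\omega\chi^2e)$ is nonpositive at active nodes, and $Jv=\omega\chi^2Je+O(h^2\omega N(e))$. Thus (4.1) and (4.2) imply

$$A_h(e,\Pi(\omega\chi^2e))+\langle\nu,\omega\chi^2|Je|\rangle\le C\int_{\operatorname{supp}\chi}\omega m\,(m+N(e)).\tag{4.8}$$

Take $\chi=1$ and $\omega_0=\hat d^{\,a}$. For large $\Lambda$, the boundary term in (3.9) is absorbed by means of (4.7) and $\lambda>0$. Therefore

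$$\int\hat d^{\,a}\big(N(e)^2dx+|Je|\,d\nu\big)\lesssim h^3\rho^a.\tag{4.9}$$

*Step 3: a Campanato iteration.* Define

$$\Psi(R)=\int_{Q_R}(\hat d/R)^a\big(N(e)^2dx+|Je|\,d\nu\big).$$

Let $\theta<1/8$ and $\rho/\theta\le R\le d_0$. Use (4.8) with $\omega_0=\min(\hat d/\theta R,\theta R/\hat d)^a$, and with $\chi$ equal to one on $Q_{R/4}$ and supported in $Q_{R/3}$.

By (3.4), the first term of (4.8) differs from $A_h(\tilde e,\Pi(\omega\tilde e))$, where $\tilde e=\Pi(\chi e)$, by at most

$$C\int_{Q_R}\omega\,(\hat d/R)\,N(e)^2\le C\theta^\epsilon\,\Psi(R).$$

Here we used $\omega_0(\hat d/R)^{1-a}\le\theta^{1-a}$. Applying (3.9) to $\tilde e$ and using (4.7), we get

$$\Psi(\theta R)\le\big(C\theta^\epsilon+C_\theta(\Lambda^{-1}+h^\epsilon)\big)\Psi(R)+C_\theta h^3\rho^a,$$

with $C$ independent of $\theta$. Choose $\theta$, then $\Lambda$, then $h$, so that the first factor is at most $1/2$. Iteration from (4.9) gives

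$$\Psi(R)\lesssim h^3\rho^a\qquad(\rho\le R\le d_0).\tag{4.10}$$

*Step 4: removal of (4.6).* Estimate (4.10) with $R=\rho$ and the Sobolev inequality give $\sup_\Gamma|Je|\lesssim h^{3/2}\rho^{1+a/2}$. For $\rho\ge\rho_0$ and small $h$, this is at most $(\rho/2\Lambda)^3$. Hence (4.6) holds for all radii in $[\rho/2,\rho]$. By (4.3) it holds for $\rho=h^{1/3}$, and so it holds for $\rho=\rho_0$.

Estimates (4.9) and (4.10) with $\rho=\rho_0$ yield (4.4), even with $N(e)$ in place of $D_2e$. The Sobolev inequality gives the bound for $D_0e$. The bound for $D_1e$ follows by comparing the means of $\nabla Je$ over $O(|\ln h|)$ concentric dyadic discs. Finally, at an active node outside $\mathscr A$ we have $\min(d,1)^3\lesssim h^3+|e(p)|\lessapprox h^2d_h$. □

The quantities estimated in Proposition 4.1 do not depend on $\epsilon$. We may therefore take the loss there to be $h^{-\epsilon/2}$. In particular, all active nodes satisfy $d(p)\le\rho_0/4$.

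### 4.2 The Discrete Active Set

**Lemma 4.2.** *Every disc of radius $\rho_0$ centered on $\Gamma$ contains an active node. So does every disc of radius $C\delta$ contained in $\mathscr A$. Moreover,*

$$\int_{\mathscr A}|Jv|\lesssim h\int_{\Omega_0}D_2v\qquad(v\in X_h).\tag{4.11}$$

*Proof.* If a disc contains no active node, test (4.1) with the interpolant of a nonnegative bump supported in it. In the first case (4.5) gives $\rho_0\lesssim h^{1-\epsilon/2}$, which is false for small $h$. For a disc of radius $r$ in $\mathscr A$, estimate (4.3) and $\lambda_0>0$ give $r^2\lesssim h^{3/2}/r$, that is, $r\lesssim\delta$.

Consequently, every disc $B$ of radius $C'\delta$ centered in $\mathscr A$ contains a well-shaped triangle of active nodes with diameter comparable to $\delta$. The embedding $W^{2,1}\subset L_\infty$ gives $\sup_B|Jv|\lesssim\int_BD_2v$. Summation yields (4.11). □

Active nodes on a straight line fix the values of $v\in X_h$ along that line but not its slope across it. We now show that long collinear stretches can occur only near a few points of $\Gamma$.

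Call a point of $\Gamma$ *resonant* if its tangent is parallel to a nonzero integer vector of length at most $h^{-2\epsilon}$. By (A1), there are $O(h^{-4\epsilon})$ such points, and they are separated by at least $ch^{4\epsilon}$. Let $\alpha(s)$ be the distance along $\Gamma$ to the nearest one, so that $\alpha\lesssim h^{2\epsilon}$. Choose a smooth $\tilde\alpha$ comparable to $\alpha+h^{2/3-24\epsilon}$ with $|\tilde\alpha^{(j)}|\lesssim\tilde\alpha^{1-j}$. From now on, $\hat d$ and $N$ refer to

$$\rho=h^{1-24\epsilon}\tilde\alpha^{-1/2}.$$

Since $\rho/\tilde\alpha\lesssim h^{12\epsilon}$, this choice is allowed in Section 3.4. It satisfies

$$\rho\le\delta,\qquad\int_\Gamma\rho^2\lessapprox h^2,\qquad\alpha\rho^2\lessapprox h^2.\tag{4.12}$$

**Lemma 4.3.** *Suppose that $v\in X_h$ satisfies $|A_h(v,q)|\le\int gN(q)$ for all $q\in X_h$. Then, for either sign,*

$$\int\hat d^{\pm1}N(v)^2\lessapprox\int\hat d^{\pm1}g^2.$$

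*Proof. Step 1: a triangle of active nodes.* Let $x\in\Gamma$ have $\alpha=\alpha(x)\ge h^{2/3-\epsilon}$, and put $R=h^{1-\epsilon}\alpha^{-1/2}$. Then $\rho_0/R\to0$ and $R/\alpha\to0$ as $h\to0$. We claim that $B(x,CR)$ contains a triangle of active nodes with diameter $r\gtrsim\rho_0$ and heights at least $ch^{2\epsilon}r$.

Place points at spacing $3\rho_0$ along $\Gamma\cap B(x,5R)$, and choose an active node within $\rho_0$ of each. The vertices of $\mathcal T$ have a common denominator, so every nondegenerate triangle of nodes has area at least $ch^2$. The claim therefore holds unless all consecutive triples are collinear.

In that case the chain lies on a line parallel to an integer vector of length $O(h^{-\epsilon})$. Suppose that an active node in $B(x,R)$ has distance $r'>0$ from this line. Then $r'\gtrsim h^2/\rho_0$, and this node forms the required triangle with two nodes of the chain at distance comparable to $r'+\rho_0$.

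It remains to exclude the case where all active nodes in $B(x,R)$ lie on the line. Let $l$ be the signed distance to the line. By (A1) and the definition of $\alpha$, we may choose its sign so that $\partial_sl\gtrsim\alpha$ on $\Gamma\cap B(x,R)$. Take $\eta$ supported in $B(x,R/2)$, with $|\nabla^j\eta|\lesssim R^{-j}$, such that $\lambda\eta=-R\,\partial_s\eta_0$ on $\Gamma$. Here $\eta_0\ge0$ is a bump of height one and width comparable to $R$. Then $q=\Pi(\eta l)$ belongs to $X_h$, and

$$\langle\nu,Jq\rangle=R\int_\Gamma\eta_0\,\partial_sl+O(R^3+h^2)\gtrsim\alpha R^2=h^{2-2\epsilon}.$$

On the other hand, $|\nabla^3(\eta l)|\lesssim R^{-2}$. Lemma 3.1 and (4.5) give

$$A_h(e,q)=-(\nabla Je,\nabla\Delta(\eta l))+O(h^{2-\epsilon/2})=O(h^{2-\epsilon/2}).$$

The right side of (4.1) is $O(h^2)$, so we have a contradiction. The claim follows.

*Step 2: the trace is small.* A point with $\alpha<h^{2/3-\epsilon}$ is within distance $h^{2/3-\epsilon}$ of a point covered by Step 1. Hence, for every $x\in\Gamma$, the disc $B=B(x,R')$ with $R'=h^{6\epsilon}\rho(x)$ contains such a triangle.

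Since $v$ vanishes at its vertices, the mean of $\nabla Jv$ over a surrounding disc of radius comparable to $r$ is $O(h^{-2\epsilon}\|D_2v\|_{L_2(CB)})$. Passing to the mean over $B$ costs at most a logarithm. The Poincaré and trace inequalities give

$$\int_{\Gamma\cap B}\operatorname{tr}(v)\lesssim\frac{R'}\rho\,h^{-5\epsilon}\int_{CB}(D_2v)^2=h^\epsilon\int_{CB}(D_2v)^2.$$

Summing over a cover of bounded overlap, we absorb the boundary term in (3.9) for $\omega_0=\hat d^{\pm a}$.

Now take $q=\Pi(\omega v)\in X_h$, for which $N(q)\lesssim\omega N(v)$. We obtain $\int\omega N(v)^2\lesssim\int\omega g^2$. Since $h\le\hat d\lesssim1$, the exponent $a$ can be replaced by $1$ at the cost of a factor $h^{-\epsilon}$. □

## 5 Translations of the Mesh

### 5.1 The Derivative of the Error

For a family $v_t$ of broken functions on $t+h\mathcal T$, define the vector-valued material derivative

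$$\dot v(x)=\nabla_{t'}\big[v_{t'}(x+t'-t)\big]_{t'=t}.$$

It commutes with $\Pi$, $J$ and $\Delta_h$, and $\dot v=\nabla v$ if $v$ does not depend on $t$.

Pulled back to a fixed mesh, $y_h$ solves a coercive variational inequality whose load and bounds are Lipschitz in $t$. Thus $y_h$ is Lipschitz in $t$, and by (3.8) so is $y_h^*$. The statements below about derivatives hold for almost every $t$, with uniform constants.

Put $E=y-y_h$ and $U=\Pi\nabla\psi_0-\dot y_h$. The components of $U$ belong to $X_h$, because $U(p)$ is the derivative of the nonnegative gap $\psi_0(p)-y_h(p)$. Inactive nodes stay inactive under small translations. We may therefore differentiate (2.1) for $v\in X_h$ and obtain

$$A_h(E,v)=-\ell(v),\qquad A_h(\dot E,v)=-\dot\ell(v)\qquad(v\in X_h),\tag{5.1}$$

where $\dot\ell(v)=\langle\nabla f,v\rangle-A_h(\nabla y,v)$. The measure $\nabla f$ consists of bounded densities on $\Omega_0$ and on $\Gamma$. It acts on broken functions because $\Gamma$ meets $\mathcal S_h$ in finitely many points. As in (3.6),

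$$\dot\ell(v)=-\langle\nu,\nabla Jv\rangle-\mathcal C(\nabla\Delta y,v)+O\Big(\int mD_2v\Big),\qquad\operatorname{osc}\nabla\Delta y\lesssim h^2\mathbf 1_{\Omega_0}+\mathbf 1_\Sigma.\tag{5.2}$$

Let $\tau\in C_c^\infty(\Omega_0)^2$ equal $\gamma'(s)$ near $\Gamma$. Put $\kappa_0=\kappa(d/\rho_0)$ and $\mathcal L=\{\rho_0/2\le d\le3\rho_0\}$. In expressions such as $D_j(\tau(x)\cdot v)$, the vector $\tau$ is frozen at the point where $D_j$ is evaluated. Repeated indices are summed.

**Lemma 5.1.** *We have*

$$\int\hat d\,N(\dot E)^2\lessapprox h^2,\qquad\int_{\mathcal L}\Big((D_0\dot e)^2+\rho^{-2}\big(D_0(\tau(x)\cdot\dot e)\big)^2\Big)\lessapprox h^5.\tag{5.3}$$

*Proof.* The components of $\zeta=U-\Pi(\kappa_0\nabla w)$ belong to $X_h$, and so does $Z=\Pi(\tau\cdot\zeta)$. The remainder is

$$r=\dot E-\zeta=-(1-\kappa_0)\nabla w+(1-\Pi)(\nabla\psi_0-\kappa_0\nabla w).$$

Since $\nabla w=O(d^2)$ and $\tau\cdot\nabla w=O(d^3)$, it satisfies

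$$\begin{aligned}D_jr&\lesssim h^{3-j}\mathbf 1_{\Omega_0}+\rho_0^{2-j}\mathbf 1_{|d|\le3\rho_0},\\ D_j(\tau(x)\cdot r)&\lesssim h^{3-j}\mathbf 1_{\Omega_0}+\rho_0^{3-j}\mathbf 1_{|d|\le3\rho_0}.\end{aligned}\tag{5.4}$$

Let $q\in X_h$ and $\Sigma_\rho=\{|d|\le3\rho\}$. Integration along normal lines gives

$$\int_\Gamma|\nabla Jq|\lesssim\int_{\Sigma_\rho}N(q),\qquad\int_\Gamma|Jq|\lesssim\int_{\Sigma_\rho}\rho N(q).\tag{5.5}$$

In the area part of $\langle\nu,\nabla Jq\rangle$, integrate by parts and use (4.11). Then (5.1), (5.2) and (5.4) show that

$$|A_h(\zeta,q)|\lesssim\int(h\mathbf 1_{\Omega_0}+\mathbf 1_{\Sigma_\rho})N(q).$$

Lemma 4.3 and (4.12) give $\int\hat dN(\zeta)^2\lessapprox h^2$. The first estimate in (5.3) follows.

For $Z$, we obtain from (3.4) and (5.1)

$$A_h(Z,q)=-A_h(r_i,\Pi(\tau_iq))-\dot\ell_i(\Pi(\tau_iq))+O\Big(\int\hat dN(\zeta)N(q)\Big).$$

The first two terms on the right are bounded by $C\int(h\mathbf 1_{\Omega_0}+\rho\mathbf 1_{\Sigma_\rho})N(q)$. For the first, this follows from (3.2) and (5.4). For the second, we use (5.2) and the following facts.

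- We have $\operatorname{div}J\Pi(\tau q)=\operatorname{div}(\tau Jq)+O(h(D_1q+D_0q))$.
- Since $\tau$ is tangential, integration by parts gives $|\langle\nu,\operatorname{div}(\tau Jq)\rangle|\lesssim\langle\nu,|Jq|\rangle$. This is controlled by (4.11) and (5.5).
- The jump of $\nabla\Delta y$ across $\Gamma$ is normal, so $\operatorname{osc}(\tau(x)\cdot\nabla\Delta y)\lesssim m$. Freezing $\tau$ in Lemma 3.1 bounds $|c_x(\partial_i\Delta y,\Pi(\tau_iq))|$ by a multiple of $mD_2q+(h^2\mathbf 1_{\Omega_0}+\mathbf 1_\Sigma)(D_1q+D_0q)$.

Lemma 4.3 with the negative sign now gives

$$\int\hat d^{-1}N(Z)^2\lessapprox h^2+\int_\Gamma\rho^2+\int\hat dN(\zeta)^2\lessapprox h^2.$$

It remains to pass to the layer $\mathcal L$. By Lemma 4.2, any $v\in X_h$ has a zero within distance $C\rho_0$ of each point of $\mathcal L$. This fact and the one-dimensional Sobolev inequality at scale $\rho$ give, for $j=0,2$,

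$$\int_{\mathcal L}\rho^{-j}(D_0v)^2\lessapprox h^2\int_{|d|\le C\rho_0}\rho^{-j}(D_1v)^2\lessapprox h^3\int_{\Sigma_\rho}\rho^{1-j}N(v)^2.$$

Apply this to $\zeta$ with $j=0$ and to $Z$ with $j=2$. On $\mathcal L$, formula (3.8) gives $D_0(\dot y_h^*-\nabla y)\lesssim h^3$. Together with (5.4), this shows that

$$D_0\dot e\lesssim D_0\zeta+\rho_0^2,\qquad D_0(\tau(x)\cdot\dot e)\lesssim D_0Z+hD_0\zeta+\rho_0^3.$$

The second estimate in (5.3) follows. □

### 5.2 The Mean over Translations

For the rest of this section, $z$ is a function that does not depend on $t$. It is smooth on $\{d\ge0\}$ and vanishes on $\mathscr A$ and for $d\ge2\delta$. With $\varphi=\partial_n^2z|_\Gamma$, we assume that

$$z=\partial_nz=0\ \text{ on }\Gamma,\qquad|\nabla^jz|\lesssim\delta^{2-j}\ \ (j\le8),\qquad\int_\Gamma|\varphi'|\lesssim1.\tag{5.6}$$

The function

$$F(t)=\int_{d>0}e\,Lz$$

is $h\mathbb Z^2$-periodic. It measures the slope of the error just outside $\Gamma$, weighted by $\varphi$. Estimate (4.5) only gives $|F|\lessapprox h^2$. We denote the mean over $t$ by $\mathsf M$.

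**Lemma 5.2.** *We have $|\mathsf MF|\lessapprox h^{5/2}$.*

*Proof.* We write $A\simeq B$ if $A-B=\tilde O(h^{5/2})$, and note that $h^3/\delta=h^{5/2}$.

By (A3), the field $V=z\,n/\partial_dw$ is smooth up to $\Gamma$. It extends to a field supported in $S=\{|d|\le2\delta\}$ with $|\nabla^jV|\lesssim\delta^{-j}$ for $j\le4$. Thus $z=V\cdot\nabla w$ everywhere, and $\lambda V=\varphi n$ on $\Gamma$.

Put $H(s)=h+\sup_{|d|\le3\delta}(D_1\dot E+\delta^{-1}D_0\dot E)$. By (5.3) and the Sobolev inequality on normal lines, $\|H\|_{L_2(\Gamma)}\lessapprox h$. Lemma 3.2 and Proposition 4.1 give

$$hD_2E+D_1E+\frac{D_0E}{d_h}\lessapprox h^2,\qquad\langle\nu,\mathbf 1_SD_0E\rangle\lessapprox h^3,\qquad\int_S|\Delta_hE|\,H\lessapprox h^3.\tag{5.7}$$

The last estimate uses $|\Delta_hE|\lesssim D_2e+m$ and the Cauchy–Schwarz inequality with weight $d_h$.

*Step 1: a domain variation.* Since $U=\nabla w+\dot E-(1-\Pi)\nabla\psi_0$, estimate (3.3) gives

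$$\Pi(V\cdot U)=z+V\cdot\dot E+\eta,\qquad D_0\eta\lesssim h^2\delta^{-1}H\,\mathbf 1_S.$$

By (5.7) and (3.6), $A_h(E,\eta)\simeq0$ and $\ell(\eta)\simeq0$. Also $\ell(z)=\langle\nu,z\rangle=0$. Testing the first equation of (5.1) with $\Pi(V\cdot U)\in X_h$, we obtain

$$A_h(E,z)+A_h(E,V\cdot\dot E)+\ell(V\cdot\dot E)\simeq0.$$

By (3.2), (5.7) and (4.3),

$$A_h(E,V\cdot\dot E)\simeq(\Delta_hE,V\cdot\Delta_h\dot E)\simeq\tfrac12\,\partial_{t_i}\int V_i|\Delta_hE|^2.$$

The product rule gives

$$\ell(V\cdot\dot E)=\partial_{t_i}\ell(V_iE)-\dot\ell_i(V_iE)-\ell(E\operatorname{div}V),$$

and the last term is $\simeq0$ by (3.6) and (5.7). Derivatives of periodic Lipschitz functions have mean zero. Hence

$$\mathsf M\big[A_h(E,z)-\dot\ell_i(V_iE)\big]\simeq0.\tag{5.8}$$

*Step 2: identification of the bracket.* By (5.2) and (5.7), the bracket in (5.8) is

$$\simeq(\Delta JE,\Delta z)+\beta^{-1}(JE,z)+\langle\nu,\operatorname{div}J(VE)\rangle+\mathcal C(\Delta z,E)+\mathcal C(\partial_i\Delta y,V_iE).$$

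The sum of the last two terms is

$$\int\Big(c_x\big(\Delta z+V(x)\cdot\nabla\Delta y,\,E\big)+c_x\big(\partial_i\Delta y,\,(V_i-V_i(x))E\big)\Big)dx.$$

The jumps of $\Delta z$ and $V\cdot\nabla\Delta y$ across $\Gamma$ cancel. Thus the first argument in the first term has oscillation $O(h/\delta)$ on $\Sigma$ and $O(h^2/\delta^2)$ on the rest of $S$. Since $D_2E\lessapprox h$, the first term contributes $\tilde O(h^{5/2})$. So does the second, by (3.2), (5.2) and (5.7).

Next, $|\operatorname{div}(J(VE)-VJE)|\lesssim\delta^{-1}D_0E$. Integrating by parts in $\mathscr A$ and using (5.7), we find

$$\langle\nu,\operatorname{div}J(VE)\rangle\simeq\int_\Gamma\varphi\,\partial_nJE.$$

Green's formula outside $\mathscr A$ gives

$$(\Delta JE,\Delta z)+\beta^{-1}(JE,z)=\int_{d>0}JE\,Lz+\int_\Gamma\big(JE\,\partial_n\Delta z-\varphi\,\partial_nJE\big).$$

The terms with $\partial_nJE$ cancel. Since $|JE-e|\lessapprox h^3$ everywhere and $|JE|\lessapprox h^3$ on $\Gamma$, the bracket in (5.8) is $\simeq F$. □

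### 5.3 Cancellation Along the Free Boundary

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For $0\le d\le4\rho_0$, put $\gamma_d=\gamma+dn$.

**Lemma 5.3.** *Let $X(s,\theta)$ be Lipschitz on $\Gamma\times\mathbb T^2$ with $|\nabla_\theta X|\le h^{-1}$, and let $X_0(s)$ be its mean over $\theta$. Put*

$$K=1+\sup|X|+\Big(\iint\big(|\nabla_\theta X|^2+\alpha|\partial_sX|^2\big)\,ds\,d\theta\Big)^{1/2}.$$

*Then, for every arc $\Gamma'\subset\Gamma$ and every $t$,*

$$\Big|\int_{\Gamma'}\Big(X\Big(s,\frac{\gamma_d(s)-t}h\Big)-X_0(s)\Big)ds\Big|\lessapprox h^{1/2}K.$$

*Proof.* We may assume $K\lesssim1$. Taking Fejér means in $\theta$ changes $X$ by $O(h)$ and does not increase $K$. We may therefore assume that

$$X=\sum_{\xi\in\mathbb Z^2,\ |\xi|\lesssim h^{-3}}X_\xi(s)\,\mathrm e^{2\pi i\xi\cdot\theta}.$$

The set $\{\alpha<\delta\}$ has length $\tilde O(\delta)$ and can be discarded. Cover the rest of $\Gamma$ by $\tilde O(1)$ nonoverlapping arcs $I$ on which $\alpha(s)$ is comparable to $|I|=:r\gtrsim\delta$. Fix one such arc and put

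$$a_\xi=|\xi|\,\|X_\xi\|_{L_2(I)},\qquad b_\xi=\|X_\xi'\|_{L_2(I)}+r^{-1}\|X_\xi\|_{L_2(I)}.$$

By Parseval's identity, $\sum a_\xi^2\lesssim1$ and $\sum b_\xi^2\lesssim r^{-1}$. Let $I'\subset I$ be a subarc. We must sum, over $\xi\ne0$, the integrals

$$O_\xi=\int_{I'}X_\xi\,\mathrm e^{i\Phi_\xi}\,ds,\qquad\Phi_\xi=2\pi\xi\cdot(\gamma_d-t)/h.$$Suppose first that $|\xi\cdot\tau|\ge cr|\xi|$ on $I$, where $c$ is a small constant. Integration by parts gives

$$|O_\xi|\lesssim\frac h{r|\xi|}\big(\|X_\xi\|_{L_\infty(I)}+\|X_\xi'\|_{L_1(I)}\big)\lesssim\frac{h\,b_\xi}{r^{1/2}|\xi|}.$$

Since $\sum|\xi|^{-2}\lesssim|\ln h|$, these frequencies contribute $\tilde O(h/r)$, which is $\tilde O(h^{1/2})$.

For the other frequencies, (A1) gives $|\Phi_\xi''|\gtrsim|\xi|/h$ on $I$. Van der Corput's lemma [19, Chapter VIII] states that $|\int\mathrm e^{i\Phi}|\lesssim(\min|\Phi''|)^{-1/2}$ on any interval. It applies equally to $\Phi_\xi$ plus a linear function. Extend $X_\xi$ from $I$ to the line by reflection and a cutoff. The Fourier transform of the extension has $L_1$ norm at most $C(a_\xi b_\xi/|\xi|)^{1/2}$. Hence

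$$|O_\xi|\lesssim h^{1/2}|\xi|^{-1}(a_\xi b_\xi)^{1/2}.$$

Let $\xi_0$ be an integer normal at a resonant point nearest to $I$, with $|\xi_0|\le h^{-2\epsilon}$. If $c$ is small, the multiples of $\xi_0$ fall under the first case. The remaining frequencies thus satisfy

$$1\le|\det(\xi,\xi_0)|\lesssim r|\xi||\xi_0|.$$

There are $\tilde O(rM^2)$ of them with $M\le|\xi|<2M$, so their sum of $|\xi|^{-2}$ is $\tilde O(r)$. By Hölder's inequality they contribute $\tilde O(h^{1/2}r^{1/2}r^{-1/4})$, which is again $\tilde O(h^{1/2})$. □

**Proposition 5.4.** *Under (5.6), we have $|F(t)|\lessapprox h^{5/2}$ for every $t$.*

*Proof.* We first express $F$ as a flux through $\mathcal L$, and use $\simeq$ as before. By (4.4), $\int_{\Omega_0}D_2e\lessapprox h^2$. Lemma 3.1, (4.5) and (5.6) give

$$F\simeq(\Pi(\kappa_0e),Lz)\simeq\big(\Delta_h\Pi(\kappa_0e),\Delta_h\Pi z\big),$$

where we used $|\Delta_h\Pi z-\Delta z|\lesssim h/\delta$ for $d\ge\rho_0/2$. Next, test (4.1) with $\Pi(\kappa_0z)\in X_h$. The right side is $O(h^2\delta)$, and hence $(\Delta_he,\Delta_h\Pi(\kappa_0z))\simeq0$.

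Subtract the two relations. The integrands cancel outside $\mathcal L$. Near a point $x\in\mathcal L$ with coordinate $s$, we can replace $z$ by $\varphi(s)z_0$, where $z_0=d^2/2$. This changes the integrand by $\tilde O(h^2/\delta)$. Consequently,

$$F\simeq\int_{\mathcal L}\varphi\,W,\qquad W=\Delta_h\Pi(\kappa_0e)\,\Delta_h\Pi z_0-\Delta_he\,\Delta_h\Pi(\kappa_0z_0).$$

The function $W=W_t$ is supported in $\mathcal L$, and $|W|\lessapprox h$. Take its material derivative. On $B(x,Ch)$, the derivatives of $\kappa_0$ and $z_0$ in the direction $\tau(x)$ are smaller by a factor $O(h)$ than the bounds for their gradients. Therefore

$$|\dot W|\lessapprox h^{-2}D_0\dot e+1,\qquad|\tau\cdot\dot W|\lessapprox h^{-2}D_0(\tau(x)\cdot\dot e)+h.$$

By (5.3) and (4.12),

$$\int|\dot W|^2\lessapprox h,\qquad\int\alpha\,|\tau\cdot\dot W|^2\lessapprox h^3.\tag{5.9}$$

For $0\le d\le4\rho_0$ define

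$$X^d(s,\theta)=h^{-1}(JW_t)(\gamma_d(s)),\qquad\text{where }t=\gamma_d(s)-h\theta.$$

This function is periodic in $\theta$, and $|X^d|\lessapprox1$. The chain rule gives

$$\nabla_\theta X^d=\nabla JW-J\dot W,\qquad\partial_sX^d=h^{-1}\gamma_d'\cdot J\dot W.$$

We have $|\nabla JW|\lessapprox1$ and $|\gamma_d'\cdot J\dot W|\lesssim J|\tau\cdot\dot W|+hJ|\dot W|$. Thus (5.9) implies $|\nabla_\theta X^d|\lessapprox h^{-1/2}$. It also shows that the constants $K_d$ of Lemma 5.3 satisfy $\int_0^{4\rho_0}K_d^2\,\mathrm dd\lessapprox h$, and hence $\int_0^{4\rho_0}K_d\,\mathrm dd\lessapprox h$.

Since $|\varphi'|\lesssim\delta^{-1}$ and the Jacobian of the coordinates is $1+O(\rho_0)$,

$$F(t)\simeq h\int_0^{4\rho_0}\!\int_\Gamma\varphi(s)\,X^d\Big(s,\frac{\gamma_d(s)-t}h\Big)\,ds\,\mathrm dd.$$

Taking the mean over $t$ replaces $X^d$ by $X_0^d$. The function $\varphi$ is bounded and has bounded variation. Integration by parts in $s$ and Lemma 5.3 therefore give

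$$|F(t)-\mathsf MF|\lessapprox h\cdot h\cdot h^{1/2}.$$

Lemma 5.2 completes the proof. □

## 6 Proofs of the Error Estimates

*Proof of Theorem 2.4.* Since $|E-e|\lesssim h^3$, it suffices to bound $e(x)$ for $x\in\Omega_0$. If $|d(x)|\le10\delta$, use (4.5). Otherwise, let $\phi$ be a radial mollifier of radius $\delta$ centered at $x$. By (4.4),

$$|e(x)-(e,\phi)|+|(e-Je,\phi)|\lesssim\delta\,\|D_2e\|_{L_2(B(x,2\delta))}\lessapprox h^{5/2}.$$

If $x\in\mathscr A$, then (4.4) and $\lambda_0>0$ give $|(Je,\phi)|\lessapprox h^4/\delta^2=h^3$, and we are done.

Now let $r=d(x)>10\delta$, and let $G\in H_0^2(\mathbb R^2\setminus\mathscr A)$ solve $LG=\phi$. Functions in this space vanish on a fixed fraction of $B(x,Cr)$, so $|(\phi,G)|\lesssim r\|G\|_{H^2}$. Hence $\|G\|_{H^2}\lesssim r$. The interior and boundary estimates for the clamped problem [2] give, outside $\mathscr A$,

$$\|G\|_{H^4}+\delta^2\|G\|_{H^6}\lesssim\delta^{-1},\qquad|\nabla^jG(x')|\lesssim r|x'-x|^{1-j}\quad\text{for }0<d(x')\le2\delta.$$

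The second bound is the local estimate for $LG=0$, scaled to a disc of radius comparable to $|x'-x|$.

It follows that $z=(1-\kappa(d/\delta))G$ satisfies (5.6). The function $G_1=G-z$ vanishes for $d\le\delta$, and

$$\|G_1\|_{H^4}\lesssim\delta^{-3/2},\qquad\|G_1\|_{W^{4,1}(\Omega_0)}\lesssim\delta^{-1}.$$

The same bounds hold when the derivatives are replaced by their suprema over discs of radius $Ch$.

We have $(e,\phi)=F+(e,LG_1)$, and $F$ is bounded by Proposition 5.4. By Lemma 3.1, (3.7) and (4.3),

$$|(e,LG_1)-A_h(e,PG_1)|\lesssim h^2\delta^{-3/2}h^{3/2}=h^{11/4}.$$

Since $PG_1\in X_h$ and $\ell(G_1)=0$,

$$A_h(e,PG_1)=A_h(y_h^*-y,G_1)+A_h(y_h^*-y,PG_1-G_1)-\ell(PG_1-G_1).$$

Each term on the right is $O(h^3/\delta)$. For the last two, use Lemma 3.2, (3.6) and (3.7). For the first, write

$$(\Delta_h(y_h^*-y),\Delta G_1)=(J(y_h^*-y),\Delta^2G_1)+\mathcal C(\Delta G_1,y_h^*-y)$$

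and use $D_0(y_h^*-y)\lesssim h^3\mathbf 1_{\Omega_0}$. □

*Proof of Theorem 2.1.* We return to the space $Y_h$ on $\Omega$, and keep $y_h$ for the model solution on $t+h\mathcal T$. By [6, Lemmas 5.3 and 5.4], both the SIP energy norm and the maximum norm of $v\in Y_h$ are bounded by $C\|\Delta_hv\|_{L_2(\Omega)}$.

Let $y_h^{\rm o}\in Y_h$ solve the unconstrained problem $A_h(y_h^{\rm o},v)=(Ly^{\rm o},v)$. Both $y^{\rm o}$ and $u^{\rm o}$ belong to $H_0^1(\Omega)$ and have Laplacians in $L_2(\Omega)$. Consistency of $a_h$ gives

$$A_h(R_hy^{\rm o}-y_h^{\rm o},v)=(R_hu^{\rm o}-u^{\rm o},\Delta_hv)+\beta^{-1}(R_hy^{\rm o}-y^{\rm o},v),$$

and hence

$$\|R_hy^{\rm o}-y_h^{\rm o}\|_{L_\infty(\Omega)}\lesssim\vartheta_h.\tag{6.1}$$

Choose $\chi_0,\chi_2\in C_c^\infty(\Omega_0)$ such that $\chi_0=1$ near $\mathscr A$, $\chi_1=1$ near $\operatorname{supp}\chi_0$, and $\chi_2=1$ near $\operatorname{supp}\chi_1$. Put

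$$\tilde y_h=\Pi(\chi_2y_h)+\Pi\big((1-\chi_0)y_h^{\rm o}\big).$$

By Theorem 2.4 and (6.1), the asserted estimate holds for $\bar y-\tilde y_h$, after renaming $\epsilon$.

The proof of [6, Lemma 3.4] shows that $R_hy^{\rm o}\to y^{\rm o}$ uniformly. Thus $\tilde y_h\to\bar y$ uniformly. Near $\mathscr A$ we have $\tilde y_h=y_h$ and $\psi_0=\psi$, and elsewhere $\psi-\bar y$ has a positive lower bound. So $\tilde y_h$ is feasible for small $h$.

Test the equations for $y_h$ and $y_h^{\rm o}$ with $\Pi(\chi_2v)$ and $\Pi((1-\chi_0)v)$ respectively. Since $f+Ly^{\rm o}=\beta^{-1}y_d$, we obtain

$$A_h(\tilde y_h,v)=\beta^{-1}(y_d,v)-\sum_p\nu_pv(p)+\mathcal R(v),\tag{6.2}$$

where $\mathcal R$ is a sum of two commutators of the form (3.4).

The first commutator involves $q=y_h$ near $\operatorname{supp}\nabla\chi_2$, and the second involves $q=y_h^{\rm o}$ near $\operatorname{supp}\nabla\chi_0$. In each region the corresponding exact function vanishes, and $q$ solves the homogeneous discrete equation. Test that equation with $\Pi(\eta^4q)$, where $\eta$ is a cutoff in the region. Estimates (3.4) and (3.5) give

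$$\|\eta^2D_2q\|\lesssim\|\eta D_1q\|+\|q\|_{L_2(\operatorname{supp}\eta)}.$$

The first term on the right is absorbed by interpolation between $D_0q$ and $D_2q$. The last term is $O(h^{5/2-\epsilon}+\vartheta_h)$.

By (3.2), (3.5) and the bounds quoted from [6], the $L_2$ norms of the $D_jv$ on $\operatorname{supp}\chi_2$ are at most $CA_h(v,v)^{1/2}$. Therefore

$$|\mathcal R(v)|\lesssim(h^{5/2-\epsilon}+\vartheta_h)\,A_h(v,v)^{1/2}.$$

Finally, take $v=\tilde y_h-\bar y_h$, which is nonnegative at the nodes with $\nu_p>0$. Equation (6.2) and the variational inequality for $\bar y_h$ give $A_h(v,v)\le\mathcal R(v)$. Hence $\|v\|_{L_\infty(\Omega)}\lesssim h^{5/2-\epsilon}+\vartheta_h$. □

*Proof of Corollary 2.2.* If all angles are at most $2\pi/3$, the solution of the Dirichlet problem for the Laplacian with data in $H^s$ belongs to $H^{2+s}$ for $0\le s<1/2$ [12]. Thus $u^{\rm o},y^{\rm o}\in H^{2+s}(\Omega)$, and the standard $L_2$ estimate gives $\vartheta_h\lesssim h^{2+s}$.

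Interior regularity gives $y^{\rm o}\in H^{4+s}_{\rm loc}(\Omega)\subset W^{3,\infty}_{\rm loc}(\Omega)$. The estimate of [8], restated in [6, (3.21)], bounds the interior maximum norm of $y^{\rm o}-R_hy^{\rm o}$ by a multiple of

$$\|y^{\rm o}-\Pi y^{\rm o}\|_{L_\infty(G')}+h|\ln h|\,\|y^{\rm o}-\Pi y^{\rm o}\|_{W^{1,\infty}(G')}+\vartheta_h+h\,|\!|\!|y^{\rm o}-\Pi y^{\rm o}|\!|\!|_h.$$

Here $G\Subset G'\Subset\Omega$, and $|\!|\!|\cdot|\!|\!|_h$ is the SIP energy norm. This sum is $O(h^{2+s})$. Apply Theorem 2.1 and take $s=1/2-\epsilon$. □

## 7 Concluding Remarks

Under (A1)–(A4), the free boundary contributes at most $O(h^{5/2-\epsilon})$ to the state error of the method of [6], for every degree $k\ge2$. Neither a fitted mesh nor any averaging of computed solutions is needed, since the translations occur only in the proof. The gain over order two comes from cancellation along a curved free boundary, a mechanism that is absent from the unconstrained problem in the appendix of [6].

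We have not proved a matching lower bound, nor removed the loss $h^{-\epsilon}$. The proof uses the curvature of $\Gamma$ and the periodicity of the mesh in Lemmas 4.3 and 5.3. It makes no claim for straight pieces of the free boundary or for unstructured meshes. In three dimensions, Lemma 4.3 would have to be replaced by an analysis of active nodes lying in lattice planes, which we leave open.
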